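\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\net}{\mathcal{N}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\In}{\mathit{In}}
\newcommand{\st}{{\triangleright}}
\newcommand{\pad}{\mathfrak{s}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\lU}{\mathbin{\mathcal{U}}}
\newcommand{\FA}{\mathbb{A}}
\newcommand{\fresh}{\mathit{new}}
\newcommand{\vis}{\mathit{vis}}
\newcommand{\true}{\mathit{true}}
\newcommand{\win}{\mathit{win}}
\newcommand{\Dz}{\mathcal{D}_\zeta}
\newcommand{\Kz}{\mathcal{K}_\zeta}

\begin{document}
\title{Model Checking Flow-CTL$^*$ on Safe Petri Nets with Transits: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Model Checking Flow-CTL$^*$: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
Petri nets with transits record how a concurrent system creates, splits, and merges data.
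The logic Flow-CTL$^*$ constrains the control of such a net in LTL and its data flow in CTL$^*$.
Finkbeiner, Gieseking, Hecking-Harbusch, and Olderog showed that safe nets can be checked against Flow-CTL$^*$ in triple-exponential time, and against Flow-CTL in double-exponential time.
We give a short proof of this theorem.
It finds a counterexample as a lasso in a finite graph, using the translation of LTL into B\"uchi automata and Ramsey's theorem.
No tree automata, alternation, or net transformations are needed.
The proof also saves one exponential: for safe nets, the problem is in EXPSPACE for Flow-CTL$^*$ and in PSPACE for Flow-CTL.
Both bounds are tight.
\end{abstract}

\section{Introduction}
\emph{Petri nets with transits}~\cite{FGHO19} describe a concurrent system on two levels.
The tokens of an ordinary Petri net form the \emph{control}.
In addition, each transition says how it creates and forwards data, which gives the \emph{data flow}.
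A safe net has finitely many markings, but it can start unboundedly many data flows, such as packets in a network or people in a building.

\emph{Flow-CTL$^*$}~\cite{FGHO20} speaks about both levels.
Its LTL part selects executions, for instance the fair ones.
Its CTL$^*$ part states what the data can and must do in them.
Finkbeiner et al.~\cite[Theorem~1]{FGHO20} prove that safe nets can be checked against Flow-CTL$^*$ in triple-exponential time, and against the fragment Flow-CTL in double-exponential time.
They pass from alternating tree automata to alternating word automata and on to B\"uchi automata.
These automata become subnets of a Petri net with inhibitor arcs, which is finally checked against an LTL formula.

We prove the theorem without this chain of constructions, and with bounds that are one exponential lower.
For safe nets, exponential space suffices for Flow-CTL$^*$ and polynomial space for Flow-CTL.
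The idea is to guess, at every step of an execution, what the future holds for the data in each place.
A correct guess at one step determines the correct guess at the step before.
On a lasso, it is therefore enough to compare neighboring guesses and to verify a single guess, the one at the start of the loop.

The proof has three steps.
First, we draw an execution as a Kripke structure with one layer per step, on which the specification becomes an ordinary CTL$^*$ formula.
Second, we annotate each layer with the automaton states from which some path is accepted.
Third, we show by Ramsey's theorem that a correctly annotated counterexample can be chosen to be a lasso.
The technique of the last step goes back to B\"uchi~\cite{Buchi} and to Sistla, Vardi, and Wolper~\cite{SVW}.

Section~\ref{sec:example} illustrates the difficulties on a small net.
Sections~\ref{sec:nets} and~\ref{sec:logic} define the model and the logic.
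Section~\ref{sec:mc} gives the procedure and its complexity.
We discuss earlier work in Sect.~\ref{sec:related} and conclude in Sect.~\ref{sec:conclusion}.
The appendix contains all proofs.

\section{Motivating Example}
\label{sec:example}
Take a net with two marked places, \emph{hall} and \emph{lab}, and three transitions that return the tokens they take.
Transition \emph{enter} uses only the hall, where it starts a new data flow and keeps the existing ones.
Transition \emph{work} uses only the lab and keeps the flows there.
Transition \emph{door} uses both places.
It keeps all flows and also lets those in the hall branch into the lab.
The formula $\FA\,\E\mathbf{F}\,\mathit{lab}$ says that everyone who enters can reach the lab.
It holds for the sequence $\mathit{enter}\;\mathit{work}^n\,\mathit{door}$ and fails for $\mathit{enter}\;\mathit{work}^\omega$.

Two difficulties show up here.
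The first is that data has its own clock.
In the first sequence, the person in the hall does not see the \emph{work} steps.
In the second, the person's flow has ended and stutters forever.
A fixed CTL formula will tell waiting and stuttering apart.

The second is that guesses can be consistent and still wrong.
Along $\mathit{work}^\omega$, the claim that the lab is reachable from the hall is supported at each step by the same claim one step later.
A summary of the loop exposes the error, since it shows that the loop carries nothing from the hall to the lab.

\section{Petri Nets with Transits}
\label{sec:nets}
A \emph{Petri net with transits} $\net=(P,T,F,\In,\Upsilon)$ has finite sets of places $P$ and transitions $T$, arcs $F\subseteq(P\times T)\cup(T\times P)$, and an initial marking $\In\subseteq P$.
The arcs give each transition $t$ a preset $\pre(t)$ and a postset $\post(t)$.
The \emph{transits} of $t$ form a relation $\Upsilon(t)\subseteq(\pre(t)\cup\{\st\})\times\post(t)$.
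A pair $(p,q)$ moves the data in $p$ to $q$, and a pair $(\st,q)$ starts a flow in $q$.

We write $M[t\rangle M'$ if $\pre(t)\subseteq M$ and $M'=(M\setminus\pre(t))\cup\post(t)$.
A \emph{firing sequence} $\zeta=M_0[t_1\rangle M_1[t_2\rangle\cdots$ starts in $M_0=\In$.
It may be finite or infinite and need not be maximal.
As in~\cite{FGHO20}, all nets are \emph{safe}: no firing puts a second token on a place, that is,
\begin{equation}
\label{eq:safe}
(M_{i-1}\setminus\pre(t_i))\cap\post(t_i)=\emptyset .
\end{equation}

A \emph{token of $\zeta$} is a pair $(i,p)$ with $i\geq1$ and $p\in\post(t_i)$.
It is a \emph{start token} if $(\st,p)\in\Upsilon(t_i)$.
It is \emph{consumed} at the least step $j>i$ with $p\in\pre(t_j)$.
Its \emph{transit successors} are the tokens $(j,q)$ with $(p,q)\in\Upsilon(t_j)$.
A token that is never consumed has none.
A \emph{flow chain} is a maximal sequence of tokens that begins with a start token and follows transit successors.

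In~\cite{FGHO20}, the semantics is phrased for a concurrent run together with a firing sequence that covers it.
The firing sequence determines the run, so we omit the run.
Appendix~\ref{app:runs} spells out the correspondence.

\section{Flow-CTL$^*$ for Petri Nets with Transits}
\label{sec:logic}
The atomic propositions $a$ are the elements of $P\cup T$.
We use the standard derived operators and fix a firing sequence $\zeta$.

\subsection{LTL on Firing Sequences}
LTL formulas are given by
$\psi::=\true\mid a\mid\neg\psi\mid\psi\wedge\psi\mid\bigcirc\psi\mid\psi\lU\psi$.
They are evaluated as usual on the \emph{trace} of $\zeta$, which is $M_0,\ \{t_1\}\cup M_1,\ \{t_2\}\cup M_2,\ldots$
If $\zeta$ ends in $M_n$, the trace continues with $M_n$ forever.

\subsection{CTL$^*$ on Flow Chains}
State formulas $\Phi$ and path formulas $\phi$ are given by
\[
\Phi::=\true\mid a\mid\neg\Phi\mid\Phi\wedge\Phi\mid\E\phi,
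\qquad
\phi::=\Phi\mid\neg\phi\mid\phi\wedge\phi\mid\X\phi\mid\phi\U\phi .
\]
They have the usual semantics over the infinite paths of a Kripke structure.
In CTL, each $\E$ is applied to $\X\Phi$, to $\Phi_1\U\Phi_2$, or to the negation of one of these.

The data flow of $\zeta$ is the following Kripke structure $\Dz$.
Each token $(i,p)$ is a state with label $\{t_i,p\}$.
Each place $p$ has a \emph{stuttering state} $\bar p$ with label $\{p\}$ and a self-loop.
A token $(i,p)$ has edges to its transit successors, or to $\bar p$ if there are none.
The paths from start tokens are thus the flow chains, with finite chains stuttering in their last place.

\subsection{Flow-CTL$^*$}
Flow-CTL$^*$ formulas are given by
\[
\Psi::=\psi\mid\Psi\wedge\Psi\mid\Psi\vee\Psi\mid\psi\rightarrow\Psi\mid\FA\,\Phi .
\]
In \emph{Flow-CTL}, every $\Phi$ is in CTL, while the LTL formulas $\psi$ remain arbitrary.
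We have $\zeta\models\psi$ if the trace of $\zeta$ satisfies $\psi$, and $\zeta\models\FA\,\Phi$ if $\Phi$ holds in $\Dz$ at every start token.
The connectives have their usual meaning.
Finally, $\net\models\Psi$ if every firing sequence of $\net$ satisfies $\Psi$.

\section{Model Checking Flow-CTL$^*$ on Petri Nets with Transits}
\label{sec:mc}
Fix a safe net $\net$ and a Flow-CTL$^*$ formula $\Psi$.
We decide $\net\models\Psi$ as follows:
\begin{enumerate}
\item We restate $\zeta\models\Psi$ as a CTL$^*$ property of a layered structure (Sect.~\ref{sec:layers}).
\item We express the truth of all subformulas by annotating the layers (Sect.~\ref{sec:annot}).
\item We search a finite graph for a correctly annotated lasso (Sect.~\ref{sec:lasso}).
\end{enumerate}
The proofs are in Appendix~\ref{app:proofs}.
Apart from Savitch's theorem, which makes the space bounds deterministic, they use two classical facts.
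\begin{description}
\item[LTL to automata~\cite{VW}.]
From an LTL formula $\theta$, one can compute in time $2^{O(|\theta|)}$ a nondeterministic B\"uchi automaton with one initial state that accepts exactly the models of $\theta$.
Its letters are the sets of propositions of $\theta$.
\item[Ramsey's theorem~\cite{Ramsey}.]
If the two-element subsets of an infinite set are colored with finitely many colors, then there is an infinite subset whose two-element subsets all have the same color.
\end{description}

\subsection{From Flow-CTL$^*$ to CTL$^*$ on Layers}
\label{sec:layers}
Let $\iota$ and $\pad$ be dummy transitions without arcs or transits.
We put $t_0=\iota$ and pad finite firing sequences with $\pad$.
A \emph{configuration} is a pair $c=(M,t)$ of a marking and the transition leading to it.
There is a \emph{step} from $(M,t)$ to $(M',t')$ if $t'\in T\cup\{\pad\}$, $M[t'\rangle M'$, and $t=\pad$ implies $t'=\pad$.
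Firing sequences are now the same as infinite sequences $c_0c_1\cdots$ that begin with $c_0=(\In,\iota)$ and proceed by steps.

The layers of our structure are indexed by time and divided into \emph{tracks}
\[
V=\{\st\}\cup P\cup\{\bar p\mid p\in P\}.
\]
Track $\st$ carries the control, track $p$ the data in $p$, and track $\bar p$ the data dropped from $p$.
A transition $t$ connects the tracks by the relation
\[
R(t)=\Upsilon(t)\;\cup\;\{(v,v)\mid v\in V\setminus\pre(t)\}\;\cup\;
\{(p,\bar p)\mid p\in\pre(t),\ \neg\exists q:(p,q)\in\Upsilon(t)\}.
\]
Every track has a successor under $R(t)$.
A configuration $c=(M,t)$ labels the tracks by
\[
L(c,\st)=\{\st,t\}\cup M,\qquad
L(c,\bar p)=\{p\},\qquad
L(c,p)=\begin{cases}\{p,t,\fresh\}&\text{if }p\in\post(t),\\ \{p\}&\text{otherwise,}\end{cases}
\]
where $\st$ and $\fresh$ serve as additional propositions.
The Kripke structure $\Kz$ of $\zeta=c_0c_1\cdots$ has the states $(i,v)\in\mathbb{N}\times V$ with labels $L(c_i,v)$.
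It has an edge from $(i,v)$ to $(i+1,v')$ whenever $(v,v')\in R(t_{i+1})$.

The states labeled $\fresh$ are exactly the tokens of $\zeta$.
Between two tokens, a flow waits on its track, and these states must be skipped.
After its last token, it stutters, and these states must be kept.
We therefore call a state \emph{visible} if it satisfies
\[
\vis\;=\;\fresh\vee\neg\E(\true\U\fresh).
\]
For a state or path formula $\phi$, we obtain $\phi'$ by restricting the temporal operators to visible states:
\[
(\X\phi)'=\X\big(\neg\vis\U(\vis\wedge\phi')\big),\qquad
(\phi_1\U\phi_2)'=(\vis\rightarrow\phi_1')\U(\vis\wedge\phi_2').
\]
This translation keeps atoms and commutes with the connectives and with $\E$.
We translate $\Psi$ into a CTL$^*$ state formula $\widehat\Psi$ by
\begin{gather*}
\widehat{\bigcirc\psi}=\E\X(\st\wedge\widehat\psi),\qquad
\widehat{\psi_1\lU\psi_2}=\E\big(\widehat{\psi_1}\U(\st\wedge\widehat{\psi_2})\big),\\
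\widehat{\FA\,\Phi}=\neg\E\big(\st\U(\neg\st\wedge\neg\Phi')\big),
\end{gather*}
again keeping atoms and connectives.
The size of $\widehat\Psi$ is $O(|\Psi|)$.

\begin{lemma}[Correctness of the Translation]
\label{lem:translation}
For every firing sequence $\zeta$, we have $\zeta\models\Psi$ iff $\Kz,(0,\st)\models\widehat\Psi$.
\end{lemma}

\subsection{From CTL$^*$ Formulas to Annotations}
\label{sec:annot}
For each subformula $\E\phi$ of $\widehat\Psi$, read $\phi$ as an LTL formula whose propositions are its maximal state subformulas.
Let $B_\phi$ be a B\"uchi automaton for this LTL formula, with initial state $q_\phi$.
Together, these automata have size $2^{O(|\Psi|)}$.
If $\Psi$ is in Flow-CTL, each of the LTL formulas has the form $\X a$, $a\U b$, or $\X(a\U b)$, possibly negated.
The total size is then $O(|\Psi|)$.

Let $Q$ be the disjoint union of the state sets and let $S=V\times Q$.
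A pair $(v,q)\in S$ is \emph{accepting} if $q$ is.
A \emph{node} $g=(c,Z)$ consists of a configuration and a set $Z\subseteq S$.
We read $(v,q)\in Z$ as the guess that some path from track $v$ of the current layer is accepted from $q$.
Accordingly, a node evaluates every state subformula of $\widehat\Psi$ on every track:
\[
g,v\Vdash a\ \text{ iff }\ a\in L(c,v),
\qquad
g,v\Vdash\E\phi\ \text{ iff }\ (v,q_\phi)\in Z,
\]
with the usual rules for $\true$ and the connectives.

For nodes $g$ and $g'=((M',t'),Z')$, let $\Delta(g,g')\subseteq S\times S$ relate $(v,q)$ to $(v',q')$ if
\begin{itemize}
\item $(v,v')\in R(t')$, and
\item the automaton containing $q$ can move from $q$ to $q'$ on the letter formed by those of its propositions $\Phi$ with $g,v\Vdash\Phi$.
\end{itemize}
An \emph{annotation} of $\zeta=c_0c_1\cdots$ is a sequence of nodes $g_i=(c_i,Z_i)$.
A \emph{thread from layer $i$} is a sequence $s_is_{i+1}\cdots$ with $(s_j,s_{j+1})\in\Delta(g_j,g_{j+1})$ throughout.
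It is \emph{accepting} if it passes through accepting pairs infinitely often.
Let $W_i$ be the set of first elements of accepting threads from layer $i$.
The annotation is \emph{exact} if $Z_i=W_i$ for all $i$.

\begin{lemma}[Exact Annotations]
\label{lem:exact}
Every firing sequence $\zeta$ has exactly one exact annotation.
For this annotation, $g_i,v\Vdash\Phi$ iff $\Kz,(i,v)\models\Phi$, for all $i$, all tracks $v$, and all state subformulas $\Phi$ of $\widehat\Psi$.
\end{lemma}

\subsection{From Annotations to Lassos}
\label{sec:lasso}
The nodes form a finite graph $G$.
It has an edge from $g=(c,Z)$ to $g'=(c',Z')$ if there is a step from $c$ to $c'$ and
\begin{equation}
\label{eq:edge}
Z=\{s\mid (s,s')\in\Delta(g,g')\text{ for some }s'\in Z'\}.
\end{equation}
Paths in $G$ may repeat nodes.
The \emph{profile} of a path $g_i\cdots g_j$ with $i<j$ is a set $h\subseteq S\times\{0,1\}\times S$.
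It consists of the triples $(s_i,b,s_j)$ for all finite threads $s_i\cdots s_j$ along the path, where $b=1$ iff one of $s_i,\ldots,s_{j-1}$ is accepting.
We view $h$ as a graph on $S$ with edges labeled $0$ or $1$.
Let $\win(h)$ be the set of vertices that can reach a cycle containing a $1$-edge.

A node $g=(c,Z)$ is \emph{closing} if some nonempty path from $g$ to $g$ has a profile $h$ with $\win(h)=Z$.

\begin{lemma}[Lassos]
\label{lem:lasso}
A node $g_0=(c_0,Z_0)$ begins the exact annotation of some firing sequence iff a closing node is reachable from $g_0$ in $G$.
\end{lemma}

A search for a closing node has to remember only two nodes and one profile.
This gives the main result.

\begin{theorem}
\label{thm:main}
Let $\net$ be a safe Petri net with transits.
For a Flow-CTL$^*$ formula $\Psi$, one can decide $\net\models\Psi$ in space polynomial in $|\net|$ and $2^{|\Psi|}$, and hence in double-exponential time.
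For a Flow-CTL formula $\Psi$, one can decide it in space polynomial in $|\net|$ and $|\Psi|$, and hence in single-exponential time.
\end{theorem}

The triple- and double-exponential time bounds of~\cite[Theorem~1]{FGHO20} follow.
The next statement is independent of the proof above and is shown in Appendix~\ref{app:lower}.

\begin{proposition}[Lower Bounds]
\label{prop:lower}
Model checking safe Petri nets with transits is EXPSPACE-hard for Flow-CTL$^*$ and PSPACE-hard for Flow-CTL.
\end{proposition}

\section{Related Work}
\label{sec:related}
The closest work is~\cite{FGHO20}, from which we take the logic and the problem.
We know of no other approach to its complexity bounds.
Gieseking's dissertation~\cite{Gieseking} covers the same subject, but our comparison is with~\cite{FGHO20} only.
Our tracks resemble the Kripke structure used there to follow transits, and skipping steps with an until operator is a standard device that is applied there to the LTL part.
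The proofs differ in the remaining steps.
That paper relies on alternating tree automata~\cite{KVW} and alternation elimination~\cite{MH}.
It then writes the resulting automata into a net and an LTL formula, and checking these costs the additional exponential.
The linear-time logic Flow-LTL has a single-exponential algorithm~\cite{FGHO19} and an implementation~\cite{AdamMC}.

Our ingredients are known from other settings.
Evaluating CTL$^*$ from the inside out with a linear-time procedure is due to Emerson and Lei~\cite{EL}.
Profiles and their use with Ramsey's theorem come from the complementation of B\"uchi automata~\cite{Buchi,SVW}.
Labeling each position with the states that accept the remaining word is the idea behind backward deterministic automata~\cite{CM,PW}.
Those automata must verify the labels on every word, whereas we verify them on one lasso.
Pettinau and Matheja~\cite{PM} combine B\"uchi summaries with repeated relabeling to check CTL$^*$ on families of finite structures given by graph grammars.
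Our contribution is the reduction of Flow-CTL$^*$ to layers, where one test at the loop verifies all nested subformulas at once.

\section{Conclusion}
\label{sec:conclusion}
We have reduced model checking of safe Petri nets with transits against Flow-CTL$^*$ to a lasso search in a finite graph.
The control, the choice of a data flow, and the stuttering of finite chains are all expressed in one CTL$^*$ formula.
For safe nets, the problem is EXPSPACE-complete for Flow-CTL$^*$ and PSPACE-complete for Flow-CTL.
Unlike the reduction of~\cite{FGHO20}, the procedure does not produce an input for existing LTL model checkers, and we have not evaluated it in practice.

\appendix
\section*{Appendix}
\section{Runs and Firing Sequences}
\label{app:runs}
We check that Sects.~\ref{sec:nets} and~\ref{sec:logic} describe the semantics of~\cite{FGHO20}.
There, a run is a conflict-free subprocess $(\net^R,\rho)$ of the unfolding~\cite{Engelfriet} of $\net$.
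A formula must hold for every run and every firing sequence of $\net^R$ that covers it, that is, contains all its places and transitions.

Let $\zeta$ be the image of a covering sequence under $\rho$.
The map $\rho$ preserves the initial marking, presets, and postsets.
By induction and~\eqref{eq:safe}, $\zeta$ is a firing sequence of $\net$, and $\rho$ maps the $i$-th marking of the covering sequence bijectively onto $M_i$.
Hence the non-initial places of $\net^R$ are the tokens of $\zeta$, created and consumed as in Sect.~\ref{sec:nets}.
Conversely, every firing sequence of $\net$ can be replayed in the unfolding, and the places and transitions it visits form a run that it covers.
The traces agree by definition.

Transits are lifted along $\rho$, so the flow chains of~\cite{FGHO20} are ours, with each token preceded by the transition that creates it.
CTL$^*$ is evaluated there on these pairs and on a stuttering state at the end of each finite chain, and $\E$ ranges over the maximal continuations.
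This is the part of $\Dz$ reachable from start tokens, except that $\Dz$ merges stuttering states with equal labels.
Merging them changes no truth value.

\section{Proofs for the Model Checking Procedure}
\label{app:proofs}

\begin{proof}[Correctness of the Translation (Lemma~\ref{lem:translation})]
No edge of $\Kz$ enters track $\st$ from another track.
We first compare the other tracks with $\Dz$.
A visible state $x$ on these tracks is either a token or \emph{final}, meaning that no token is reachable from it.
Put $[x]=x$ for a token, and $[x]=\bar p$ for a final state on track $p$ or $\bar p$.
The labels of $x$ and $[x]$ agree on $P\cup T$.

We claim that every path from such an $x$ has a next visible state, and that $[\cdot]$ maps these next visible states onto the successors of $[x]$ in $\Dz$.
\begin{itemize}
\item Let $x$ be final.
Transits lead to tokens, so no edge from $x$ comes from a transit.
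By the definition of $R$, the state $x$ has one successor, which is final and has the same label.
This matches the self-loop at $[x]$.
\item Let $x=(i,p)$ be a token consumed at step $j$, with $j=\infty$ if it is never consumed.
Every path from $x$ runs through the states $(l,p)$ with $i<l<j$.
Since $p$ stays marked, none of them is a token, by~\eqref{eq:safe}.
If $x$ has transit successors, these states are invisible, and the successors of $(j-1,p)$ are exactly the transit successors of $x$.
Otherwise, the only path from $x$ stays on track $p$ forever or moves to track $\bar p$ at layer $j$.
Its second state is then final, which matches the edge from $x$ to $\bar p$.
\end{itemize}

For a path $\pi$ from $x$, obtain $[\pi]$ by deleting the invisible states and applying $[\cdot]$.
By the claim, the sequences $[\pi]$ are exactly the paths of $\Dz$ from $[x]$.
A simultaneous induction on state and path formulas now gives
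\[
\Kz,x\models\Phi'\iff\Dz,[x]\models\Phi
\qquad\text{and}\qquad
\Kz,\pi\models\phi'\iff\Dz,[\pi]\models\phi .
\]
Atoms and connectives are immediate, and $\E$ follows from the correspondence of paths.
For $\X$ and $\U$, the suffixes of $[\pi]$ are, in order, the images of the suffixes of $\pi$ that begin in visible states.
The translated operators inspect exactly these suffixes.

Now consider track $\st$.
Restricted to $P\cup T$, its labels spell the trace of $\zeta$.
A path that is on this track at some layer has been on it since its start.
By induction on $\psi$, the formula $\widehat\psi$ therefore holds at $(i,\st)$ iff $\psi$ holds at position $i$ of the trace.
The states through which paths from $(0,\st)$ leave the track are exactly the start tokens.
So $\widehat{\FA\,\Phi}$ holds at $(0,\st)$ iff every start token satisfies $\Phi'$ in $\Kz$, that is, iff $\zeta\models\FA\,\Phi$.
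The lemma follows because $\Psi$ is a Boolean combination of formulas $\psi$ and $\FA\,\Phi$.
\qed
\end{proof}

\begin{proof}[Exact Annotations (Lemma~\ref{lem:exact})]
Let $Z_i^\phi$ and $W_i^\phi$ be the parts of $Z_i$ and $W_i$ that belong to $B_\phi$.
A thread stays within one automaton, and $B_\phi$ reads only proper subformulas of $\E\phi$.
Hence $W_i^\phi$ depends only on $\zeta$ and on the sets $Z_j^\chi$ for proper subformulas $\E\chi$ of $\E\phi$.
The equations $Z_i^\phi=W_i^\phi$ are thus a definition by recursion on subformulas, and they have exactly one solution.

We prove the second statement by induction on $\Phi$.
Only $\Phi=\E\phi$ needs an argument.
By the induction hypothesis, the nodes give the propositions of $B_\phi$ their true values in $\Kz$.
An accepting thread from layer $i$ that begins with $(v,q_\phi)$ is therefore a path of $\Kz$ from $(i,v)$ together with an accepting run of $B_\phi$ on it.
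It exists iff $\Kz,(i,v)\models\E\phi$.
By exactness, it also exists iff $(v,q_\phi)\in Z_i$, that is, iff $g_i,v\Vdash\E\phi$.
\qed
\end{proof}

\begin{proof}[Lassos (Lemma~\ref{lem:lasso})]
We begin with two observations.
First, acceptance of a thread does not depend on its first element.
So every annotation satisfies
\begin{equation}
\label{eq:back}
W_i=\{s\mid(s,s')\in\Delta(g_i,g_{i+1})\text{ for some }s'\in W_{i+1}\}.
\end{equation}
Second, suppose that an annotation is a path of $G$ and that $i_0<i_1<\cdots$ are positions for which all pieces $g_{i_k}\cdots g_{i_{k+1}}$ have the same profile $h$.
Then
\begin{equation}
\label{eq:win}
W_{i_k}=\win(h)\quad\text{for all }k.
\end{equation}
Indeed, cutting an accepting thread at these positions gives a walk in $h$ with infinitely many $1$-edges.
Conversely, such a walk expands, piece by piece, into an accepting thread.
Since $S$ is finite, these walks start exactly in $\win(h)$.

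Let $g_0g_1\cdots$ be exact.
By~\eqref{eq:back}, it is a path of $G$.
Some node $g=(c,Z)$ occurs at infinitely many positions.
Color each pair $i<j$ of these positions with the profile of $g_i\cdots g_j$.
Ramsey's theorem gives positions $i_0<i_1<\cdots$ whose pairs all have one color $h$.
By exactness and~\eqref{eq:win}, $Z=W_{i_0}=\win(h)$.
The path $g_{i_0}\cdots g_{i_1}$ shows that $g$ is closing.

Conversely, let $g=(c,Z)$ be a closing node reachable from $g_0$.
Follow a path to $g$ and then repeat forever a loop whose profile $h$ satisfies $\win(h)=Z$.
The result is an annotation of a firing sequence.
By~\eqref{eq:win}, $Z_i=W_i$ whenever a repetition starts at $i$.
By~\eqref{eq:edge} and~\eqref{eq:back}, $Z_{i+1}=W_{i+1}$ implies $Z_i=W_i$.
Every position precedes the start of some repetition, so the annotation is exact.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
By the three lemmas, $\net\not\models\Psi$ iff a closing node is reachable from some node $g_0=(c_0,Z_0)$ with $g_0,\st\nVdash\widehat\Psi$.
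A nondeterministic algorithm guesses such a $g_0$ and walks through $G$ one edge at a time.
At some point, it stores the current node $g=(c,Z)$.
From then on, it maintains the profile $h$ of the path walked since $g$.
It accepts if it is back at $g$ after at least one edge and $\win(h)=Z$.

The profile of a single edge is read off from $\Delta$.
Appending an edge with profile $h'$ replaces $h$ by
\[
\{(s,\max(b,b'),s'')\mid(s,b,s')\in h,\ (s',b',s'')\in h'\}.
\]
Let $n$ be the total size of $\net$, $\widehat\Psi$, and the automata $B_\phi$.
Then $|S|=O(n^2)$, so nodes and profiles have size polynomial in $n$.
Evaluating $\Vdash$, testing an edge, updating $h$, and computing $\win(h)$ take time polynomial in $n$.
The search thus uses space polynomial in $n$.
By Savitch's theorem~\cite{Savitch}, it can be made deterministic by squaring the space, and it then takes time $2^{n^{O(1)}}$.

For Flow-CTL$^*$, the automata are built in time $2^{O(|\Psi|)}$, and $n\leq|\net|+2^{O(|\Psi|)}$.
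For Flow-CTL, they are built in polynomial time, and $n=O(|\net|+|\Psi|)$.
\qed
\end{proof}

\section{Proof of the Lower Bounds}
\label{app:lower}

\begin{proof}[Lower Bounds (Proposition~\ref{prop:lower})]
Both classes are closed under complement, so it suffices to reduce to $\net\not\models\Psi$.
Reachability of a marking $M$ in a safe net is PSPACE-hard~\cite{CEP}.
The marking is reachable iff the net, taken without transits, violates the Flow-CTL formula $\Box\neg(\bigwedge_{p\in M}p\wedge\bigwedge_{p\notin M}\neg p)$.

For Flow-CTL$^*$, consider sentences $\exists z_1\ldots z_k\,\forall z_{k+1}\ldots z_r\;\theta$, where $\theta$ is an LTL formula over $z_1,\ldots,z_r$ and each variable ranges over infinite sequences of truth values.
Deciding their truth is EXPSPACE-hard~\cite{SVW}.
Given such a sentence, take the sets of places $P_0=P_{r+1}=\{p_0\}$ and $P_j=\{p_j^0,p_j^1\}$ for $1\leq j\leq r$.
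Add a place $p_{\mathit{in}}$, which alone is marked initially, and the following transitions:
\begin{itemize}
\item One transition moves the token from $p_{\mathit{in}}$ to $p_0$ and starts a flow there.
\item For $1\leq j\leq k$ and $b\in\{0,1\}$, one transition has preset $P_{j-1}$, postset $P_j$, and transits $P_{j-1}\times\{p_j^b\}$.
\item For $k<j\leq r+1$, transition $u_j$ has preset $P_{j-1}$, postset $P_j$, and transits $P_{j-1}\times P_j$.
\end{itemize}
The reachable markings are $\{p_{\mathit{in}}\}$ and the sets $P_j$, so the net is safe.
After its first step, an infinite firing sequence proceeds in rounds of length $r+1$.
A flow chain that visits $p_j^b$ in a round gives $z_j$ the value $b$ in that round.
The firing sequence chooses the values of $z_1,\ldots,z_k$ freely, and its flow chains realize all choices for the other variables.

Obtain $\tilde\theta$ from $\theta$ by replacing $z_j$ with $\X^jp_j^1$, the operator $\bigcirc$ with $\X^{r+1}$, and $\theta_1\lU\theta_2$ with $(p_0\rightarrow\tilde\theta_1)\U(p_0\wedge\tilde\theta_2)$.
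Since $p_0$ marks the beginnings of rounds, a flow chain satisfies $\tilde\theta$ iff the valuation it encodes satisfies $\theta$.
Exactly the infinite firing sequences satisfy $\Box\Diamond u_{r+1}$.
Hence the sentence is true iff the net violates $(\Box\Diamond u_{r+1})\rightarrow\FA\,\E\neg\tilde\theta$.
The net and this formula can be computed in polynomial time.
\qed
\end{proof}

\end{document}
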